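# An Additive Approximation Scheme for Data-Aware Sensitivity of Bounded-Depth Tree Ensembles on Weakly Dependent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity verification for decision tree ensembles is NP-hard, and the counterexample pairs that solvers return are often unrealistic. Recent work therefore asks for pairs in which both inputs resemble the data. We show that a quantitative form of this requirement makes the problem tractable.

Let $\tau_k$ be the least probability mass that must be discarded to eliminate every counterexample pair differing in at most $k$ features. For fixed tree depth and fixed $\varepsilon>0$, we estimate $\tau_k$ within additive error $\varepsilon$ in randomized polynomial time, for every $k$ and arbitrary leaf values. When $\tau_k>2\varepsilon$, we also sample counterexample pairs that are nearly as realistic as possible. The data model may be a product of marginals or a Markov random field with fixed maximum degree and weak interactions. The problem becomes NP-hard if only one input must be realistic, or if the features may be strongly dependent.

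For an arbitrary classifier under a product of marginals, the method estimates $\tau_k$ with $1+\varepsilon$ slack in $k$. For fixed $\varepsilon$, it uses $(n|\mathcal D|)^{O(n^{1/4})}$ queries, where the dataset $\mathcal D$ has $n$ features. It also estimates the distance of a Boolean function from monotonicity, to any fixed additive error, with $2^{\tilde O(n^{1/4})}$ nonadaptive queries.

## 1 Introduction

Tree ensembles make decisions in lending, medicine and other areas where a model must be audited. A basic question for an auditor is whether changing a few features can reverse a confident prediction. Two inputs that exhibit such a reversal form a *counterexample pair*. Deciding whether one exists is NP-hard (Ahmad et al., 2025), even for trees of depth 1 (Varshney et al., 2026).

Varshney et al. also observed that a pair far from the data says little about the model. They guide a solver towards pairs in which *both* inputs are plausible. To do so, they score pairs under the product of the empirical marginals and exclude empty boxes, called *cavities*. Their search is still NP-hard. This leaves open whether realistic counterexamples can be found efficiently, with a guarantee.

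We study this question when the changed features may be any $k$ of the $n$ features, chosen separately for each pair. Rather than fixing one test of realism, we ask how much of the data distribution a test must reject in order to dismiss all counterexample pairs. This mass, $\tau_k$, is the value of a matching problem in an exponentially large graph. Direct sampling does not estimate it. An input has at least $\binom nk$ candidate partners, finding one is NP-hard, and many inputs may compete for the same few partners.

Our main contributions are:

- We give an additive polynomial-time approximation scheme for $\tau_k$, with a sampler for nearly optimal pairs. It applies to ensembles of fixed depth on independent or weakly dependent features (Theorem 3.2). It extends to a fixed number of classes and to any number of cavities of fixed width.
- We show NP-hardness when only one member of a pair must be realistic, and when dependence is unrestricted (Theorem 3.3).
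- For arbitrary classifiers under a product of marginals, we reduce the exponent of the query complexity from $O(k)$ to $O(\min\{k,1+\sqrt n/k\})$. This holds for fixed accuracy and with slack in $k$ (Theorem 6.2).
- For constant additive error, we determine the nonadaptive query complexity of estimating distance to monotonicity on the hypercube, up to a logarithmic factor in the exponent (Theorem 6.3).

The proof encodes counterexample pairs as a flow on the input space. Some cheapest flow has squared norm at most 2, whatever the dimension. After smoothing, a number of gradient steps independent of $n$ therefore finds a good flow, and each step can be simulated locally by sampling.

**Related Work.** Exact methods for tree ensembles go back to Kantchelian et al. (2016). Naik et al. (2026) quantify sensitivity by model counting. Matchings and couplings describe adversarial risk in Feige et al. (2015) and Bhagoji et al. (2019).

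The local matching algorithm of Yoshida et al. (2009) estimates $\tau_k$ at a cost exponential in $k$. Etesami et al. (2020) efficiently attain the worst-case distance given by concentration of measure. Beigi et al. (2025) attain the best *online* transport cost from a product distribution. Neither of these two guarantees is relative to the unrestricted optimum of the given instance. Lange et al. (2026) combine smoothing with convex gradient constraints to learn Lipschitz functions in Gaussian space.

Our Lemma 4.2 adapts the positivity argument behind the directed Poincaré inequalities of Ferreira Pinto (2024) and Fei and Ferreira Pinto (2025). We also use the extragradient method as analyzed by Nemirovski (2004), online gradient ascent (Zinkevich, 2003), and the idea of preconditioning a flow problem (Sherman, 2017).

**Organization of the Paper.** Section 2 fixes notation. Section 3 defines the problem, states the main theorem and proves the hardness results. Section 4 develops the flow encoding, and Section 5 solves it. Section 6 gives the extensions.

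## 2 Preliminaries

There are $n$ features, each with at most $N$ values. For real features, the values can be the intervals between consecutive thresholds of the ensemble. Let $\Omega$ be the resulting input space, and let $\operatorname{dist}(x,y)$ count the features on which $x$ and $y$ differ. An *$i$-line* is a set of inputs obtained by varying only feature $i$.

A binary ensemble $\mathcal E$ has a score $\mathcal E^{raw}$, the sum of its trees' outputs, and a probability $\mathcal E^{prob}=\operatorname{Sigmoid}(\mathcal E^{raw})$. For a gap $0<g<1/2$, put
$$A=\{x:\mathcal E^{prob}(x)\ge \tfrac12+g\},\qquad B=\{x:\mathcal E^{prob}(x)\le \tfrac12-g\}.$$
A *$k$-counterexample pair* is a pair $(x,y)\in A\times B$ with $\operatorname{dist}(x,y)\le k$. One exists exactly when $\mathcal E$ is $(g,F)$-sensitive, in the sense of Varshney et al., for some $|F|\le k$. We assume $1\le k\le n$.

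**Definition 2.1.** A distribution $\mu$ with full support on $\Omega$ is *$\Delta$-weakly dependent* if there is a graph on the features, of maximum degree $\Delta$, with the following property. Fix all features except $i$ and $j$, and let $\nu$ be the conditional law of these two. Every odds ratio
$$\frac{\nu(a,b)\,\nu(a',b')}{\nu(a,b')\,\nu(a',b)}$$
equals 1 if $i,j$ are nonadjacent, and is at most $1+\kappa$ if they are adjacent, where $\kappa=1/(8\Delta)$.

The case $\Delta=0$ consists of the product distributions. It includes the product of marginals of a dataset $\mathcal D$, once values that never occur are deleted. The case $\Delta>0$ includes Ising and Potts models with small couplings and arbitrary external fields.

Our algorithms are given the graph, samples from $\mu$, and the conditional law of any one feature given the others. Arithmetic operations, random draws and membership tests for $A$ and $B$ count as single steps. Constants in $O(\cdot)$ may depend on $\Delta$.

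Expectations, densities and norms refer to $\mu$, and $\|\cdot\|$ is the $L_2$ norm. We write $u_+$ and $u_-$ for the positive and negative parts of $u$. Let $E_i$ be conditional expectation given all features except $i$, and let $D_i=I-E_i$. These are orthogonal projections, and they commute for nonadjacent features. The features in an independent set of the graph are conditionally independent given the rest.

## 3 Data-Aware Sensitivity and Hardness

**Definition 3.1.** The *data-aware sensitivity* at distance $k$ is
$$\tau_k=\min\{\mu(U): U\subseteq\Omega\text{ contains a member of every $k$-counterexample pair}\}.$$
A *$k$-plan* is a nonnegative measure $\gamma$ on $k$-counterexample pairs whose two marginals have densities at most 1. Its total mass is $|\gamma|$.

These definitions make sense for any distribution, any disjoint sets $A,B$ and any real $k$. The weighted König–Egerváry theorem gives
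$$\tau_k=\max\{|\gamma|:\gamma\text{ is a $k$-plan}\}.$$

Mass measures realism. Draw a pair from $\gamma/|\gamma|$, and take any test that rejects a fraction $\beta$ of the data distribution. That test rejects each member of the pair with probability at most $\beta/|\gamma|$.

**Theorem 3.2.** *Fix $d$, $\Delta$ and $\varepsilon>0$. There is a randomized polynomial-time algorithm that takes an ensemble of depth at most $d$, a gap $g$, an integer $k$, and access to a $\Delta$-weakly dependent $\mu$. With probability at least $0.99$:*

1. *It estimates $\tau_k$ within additive error $\varepsilon$.*
2. *If $\tau_k>2\varepsilon$, it also returns an expected polynomial-time sampler of $k$-counterexample pairs in which each member has density at most $1/(\tau_k-\varepsilon)$.*

No distribution on these pairs can have both densities bounded by less than $1/\tau_k$. We prove the theorem in Section 5. First we show that two natural variants are hard.

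**Theorem 3.3.** *The following tasks are NP-hard.*

1. *For depth 2 and a product of marginals, distinguish whether the inputs belonging to some $k$-counterexample pair have probability $0$ or at least $1-1/n$.*
2. *For a single stump and an unrestricted distribution given by a sampling circuit, distinguish $\tau_k=0$ from $\tau_k=1/2$.*

*Proof.* For (1), we reduce from Independent Set. Given a graph $G$ on $n$ vertices, take a rational $c\ge\operatorname{Sigmoid}^{-1}(1/2+g)$ and the depth-2 ensemble
$$\mathcal E^{raw}(x)=c+2c\Big(\sum_i x_i-\sum_{ij\in G}x_ix_j-k\Big),\qquad x\in\{0,1\}^n.$$
Let the dataset have one all-ones row and $n^2-1$ all-zeros rows, so that $\mu(0)\ge1-1/n$. An independent set of size $k$ forms a $k$-counterexample pair with $0$. If there is no such set, then $A$ is empty.

For (2), we reduce from Max-Cut on a graph with $m$ vertices. Take independent uniform bits $b,u_1,\dots,u_m$ as features. For each edge $ij$, add $m+2$ features equal to $u_i\oplus u_j\oplus b$. The stump confidently predicts $b$.

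Consider two points of the support with different predictions, and let $s=u\oplus u'$. Their distance is
$$1+|s|+(m+2)\cdot\#\{\text{edges not cut by }s\}.$$
Set $k=(m+2)r+m+1$. If some $s$ leaves at most $r$ edges uncut, then $(u,b)\mapsto(u\oplus s,b\oplus1)$ gives a plan of mass $1/2$. Otherwise the support contains no $k$-counterexample pair, and $\tau_k=0$. ∎

## 4 A Flow Encoding

**Base Encoding.** A *flow* is a tuple $v=(v_1,\dots,v_n)$ of functions on $\Omega$ with $E_iv_i=0$. The value $v_i(x)$ is the net density leaving $x$ through changes of feature $i$. Define
$$\operatorname{div}v=\sum_i v_i,\qquad \operatorname{cost}(v)=\frac12\sum_i\|v_i\|_1,\qquad \|v\|^2=\sum_i\|v_i\|^2.$$
We call $\|v\|^2$ the *energy* of $v$.

**Lemma 4.1.**

1. *If a measure $\gamma$ on pairs has marginal densities $p,q$, then some flow has divergence $p-q$ and cost at most $\int\operatorname{dist}\,d\gamma$.*
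2. *A flow $v$ with divergence $u$ defines a random walk that changes one feature per step. Started with density $u_+$, it stops with density $u_-$, and its length integrates to at most $\operatorname{cost}(v)$. Its time reversal is the walk of $-v$. Each step uses only values of $v$ on lines through the current point.*

*Proof.* For (1), route each pair $(x,y)$ along a shortest path. A step $z\to z'$ in feature $i$ contributes $\gamma(x,y)\big(1_z/\mu(z)-1_{z'}/\mu(z')\big)$ to $v_i$.

For (2), let $x,y$ lie on an $i$-line $L$. Send from $x$ to $y$ the mass
$$m(x,y)=\frac{\mu(x)v_i(x)_+\;\mu(y)v_i(y)_-}{\sum_{z\in L}\mu(z)v_i(z)_-},$$
where $0/0=0$. Put
$$\omega=u_++\sum_i(v_i)_-=u_-+\sum_i(v_i)_+.$$
At $x$, the walk stops with probability $u_-(x)/\omega(x)$ and moves to $y$ with probability $m(x,y)/(\mu(x)\omega(x))$.

The first expression for $\omega$ shows, by induction on time, that the accumulated density of visits never exceeds $\omega$. The length therefore integrates to at most $\sum_i\mathbb E(v_i)_+=\operatorname{cost}(v)$, so the walk stops almost surely. Its stopping density is at most $u_-$, and equality follows from $\mathbb Eu_+=\mathbb Eu_-$.

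Finally, a path $x_0,\dots,x_s$ has weight
$$\frac{\mu(x_0)u_+(x_0)\;\mu(x_s)u_-(x_s)\prod_{l<s}m(x_l,x_{l+1})}{\prod_{l\le s}\mu(x_l)\omega(x_l)}.$$
This is also the weight of the reversed path under $-v$. ∎

### 4.1 Cheapest Flows of Bounded Energy

The paths in Lemma 4.1(1) may pass through very unlikely inputs, which makes the energy huge. We show that this can be avoided without increasing the cost.

**Lemma 4.2.** *Let $a,b$ be independent random variables with finitely many values. Let $\psi_a,\psi'_b$ be continuous nondecreasing functions that vanish at $0$. Suppose that*
$$v=\psi_a\big(\phi(a,b)-c(b)\big),\qquad v'=\psi'_b\big(\phi(a,b)-c'(a)\big)$$
*satisfy $\mathbb E[v\mid b]=\mathbb E[v'\mid a]=0$. Then $\mathbb E[vv']\ge0$.*

*Proof.* By the intermediate value theorem, there is a constant $t$ for which $\alpha=\psi_a(c'(a)-t)$ has mean zero. Put $\beta=\psi'_b(c(b)-t)$. Each of $v-\alpha$ and $v'-\beta$ is either zero or has the sign of $\phi-c-c'+t$. Hence
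$$0\le\mathbb E[(v-\alpha)(v'-\beta)]=\mathbb E[vv']-\mathbb E[v\beta]-\mathbb E[\alpha v']+\mathbb E\alpha\,\mathbb E\beta.$$
The last three terms vanish. ∎

**Theorem 4.3.** *Let $\mu$ be $\Delta$-weakly dependent, and let $\mathbb Eu=0$. Some minimum-cost flow with divergence $u$ has energy at most $2\|u\|^2$.*

*Proof.* For $\lambda>0$, let $v$ minimize $2\lambda\operatorname{cost}(v)+\|v\|^2/2$ subject to $\operatorname{div}v=u$. It suffices to bound the energy of $v$, since any limit point as $\lambda\to\infty$ has minimum cost.

Lagrange multipliers give a function $\phi$, and functions $c_i$ constant on $i$-lines, such that
$$v_i=\psi(\phi-c_i),\qquad \psi(t)=\operatorname{sign}(t)\,(|t|-\lambda)_+.$$
Fix $i\ne j$ and condition on the other features. If $i,j$ are nonadjacent, Lemma 4.2 gives $\langle v_i,v_j\rangle\ge0$.

Suppose they are adjacent. Let $\nu$ be their conditional law and $\nu^\circ$ the product of its marginals. A subscript $\circ$ refers to $\nu^\circ$. Summing the odds-ratio inequalities over $a',b'$ gives
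$$(1+\kappa)^{-1}\le\nu/\nu^\circ\le1+\kappa.$$
Define $v_i^\circ=\psi(\phi-c_i^\circ)$, choosing the constant $c_i^\circ$ on each $i$-line to make the $\nu^\circ$-mean zero. Define $v_j^\circ$ likewise. Lemma 4.2 gives $\langle v_i^\circ,v_j^\circ\rangle_\circ\ge0$.

We now compare $v_i$ with $v_i^\circ$. If $h$ oscillates by at most $2\lambda$ on each $i$-line, then
$$\langle v_i,h\rangle_\nu\le\lambda\,\mathbb E_\nu|v_i|=\langle v_i,\phi-v_i\rangle_\nu.$$
Take $h=\phi-v_i^\circ$ and write $e=v_i-v_i^\circ$. We obtain $\langle v_i,e\rangle_\nu\le0$. Exchanging the two measures gives $\langle v_i^\circ,e\rangle_\circ\ge0$. Therefore
$$\|e\|_\circ^2\le\langle v_i,e\rangle_\circ-\langle v_i,e\rangle_\nu\le\kappa\|v_i\|_\circ\|e\|_\circ.$$
So $\|v_i-v_i^\circ\|_\circ\le\kappa\|v_i\|_\circ$, and the same holds for $j$. Since $\kappa\le1/8$,
$$\langle v_i,v_j\rangle_\nu\ge-(3\kappa+\kappa^2)\|v_i\|_\circ\|v_j\|_\circ\ge-2\kappa\big(\|v_i\|_\nu^2+\|v_j\|_\nu^2\big).$$

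Average over the conditioning and sum over ordered pairs $i,j$. This gives $\|u\|^2\ge(1-4\kappa\Delta)\|v\|^2=\|v\|^2/2$. If $\Delta=0$, it gives $\|u\|^2\ge\|v\|^2$. ∎

### 4.2 Smoothing

The operator $\operatorname{div}$ can have norm $\sqrt n$. We remove this dependence on $n$ by adding noise.

Partition the features into $\Delta+1$ independent sets, called *color classes*. Let $0<\rho\le1/(2\Delta+2)$. A *$\rho$-sweep* visits the color classes in order and then in reverse order. At each visit, every feature in the class is independently selected with probability $\rho$. Selected features are resampled from their conditional laws.

A visit to a class $C$ acts on functions by $R_C=\prod_{i\in C}(I-\rho D_i)$. The whole sweep acts by a self-adjoint Markov operator $T_\rho$. If $x\sim\mu$ and $x'$ is obtained from $x$ by a sweep, put
$$\operatorname{NS}_\rho(A)=\Pr[1_A(x)\ne1_A(x')]=\|T_\rho1_A-1_A\|_1.$$

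**Lemma 4.4.**

1. *For every function $h$, we have $\sum_i\|D_iT_\rho h\|^2=O(\|h\|^2/\rho)$.*
2. *If $x\sim\mu$ and $x'$ is obtained by a $\sigma$-sweep, then $\mathbb E(T_\rho h(x)-T_\rho h(x'))^2=O(\sigma\|h\|^2/\rho)$.*
3. *For every flow $v$ there is a flow $v'$ with $\operatorname{div}v'=T_\rho\operatorname{div}v$ and $\operatorname{cost}(v')\le(1+O(\rho))\operatorname{cost}(v)$. Each $v'_i$ is a combination, with bounded coefficients, of $O(1)$ terms. Each term applies $O(n)$ single-feature resampling operators to a component of $v$.*

*Proof.* (1) The projections $D_j$ with $j\in C$ commute. On a joint eigenspace where $m$ of them equal 1, the operator $R_C$ is multiplication by $(1-\rho)^m$. Since $m(1-\rho)^{2m}\le1/\rho$,
$$\sum_{j\in C}\|D_jR_Ch\|^2\le\|h\|^2/\rho.\tag{1}$$

For $i\notin C$, let $C_i$ be its set of neighbors in $C$. The operator $R_{C\setminus C_i}$ commutes with $D_i$. Also $(1-\rho)^{-m}-1\le\sqrt m$ for integers $0\le m\le\Delta$. Consequently
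$$\|D_iR_Ch\|\le\|D_ih\|+\|R_{C\setminus C_i}h-R_Ch\|\le\|D_ih\|+\Big(\sum_{j\in C_i}\|D_jR_Ch\|^2\Big)^{1/2}.$$

Fix a class $C'$ and track $(\sum_{i\in C'}\|D_i\,\cdot\,\|^2)^{1/2}$ through the sweep. By (1), a visit to $C'$ makes it at most $\|h\|/\sqrt\rho$. Any other visit adds at most $\sqrt{\Delta/\rho}\,\|h\|$. There are $O(1)$ visits and classes, which proves (1).

(2) A visit to $C$ at rate $\sigma$ changes a function $f$ in mean square by
$$2\langle f,(I-R_C)f\rangle\le2\sigma\sum_{i\in C}\|D_if\|^2.$$
Apply the triangle inequality over the visits, and use (1) with $f=T_\rho h$.

(3) It suffices to treat one visit. Keep $R_{C\setminus C_i}v_i$ in direction $i$, where $C_i$ is empty if $i\in C$. This function is annihilated by $E_i$ and has $L_1$ norm at most $\|v_i\|_1$.

The difference $R_Cv_i-R_{C\setminus C_i}v_i$ telescopes into terms $-\rho D_jh_j$ with $j\in C_i$ and $\|h_j\|_1\le\|v_i\|_1$. Put each such term in direction $j$. The cost grows by a factor of at most $1+2\rho\Delta$. ∎

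We couple the sweeps of two inputs by selecting the same features in both and coupling the resampled values maximally.

**Lemma 4.5.** *If $\operatorname{dist}(x,y)\le k$, the coupled $\rho$-sweep gives $x',y'$ with*
$$\mathbb E\big(\operatorname{dist}(x',y')-k\big)_+=O(\rho k),\qquad \Pr[\operatorname{dist}(x',y')>(1-\rho)k]=O\Big(\rho+\frac1{\rho k}\Big).$$
*For a product distribution, the distance never increases.*

*Proof.* Let $Z$ be the current set of disagreements, and let $\ell\le k$ be its initial size. During a visit, only features in $Z$ or adjacent to $Z$ can enter or leave it. Given the past, they do so independently, each with probability at most $\rho$. Thus $\mathbb E|Z|=O(\ell)$ throughout, and the total number $X$ of entries and exits has mean $O(\rho\ell)$. This proves the first bound. For a product distribution, nothing enters $Z$.

Changing one neighbor changes a feature's conditional law by at most $\kappa$ in total variation. A visit to $C$ therefore changes $|Z|$, in conditional expectation, by at most
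$$-\rho|Z\cap C|+\rho\kappa\cdot\#\{(i,j):i\in C,\ j\in Z,\ i\text{ adjacent to }j\}.$$
Replacing $Z$ by its initial value introduces an error $O(\rho X)$. Each class is visited twice, so
$$\operatorname{dist}(x',y')\le(1-\tfrac74\rho)\ell+O(\rho X)+Y,$$
where the martingale sum $Y$ has mean zero and variance $O(\rho\ell)$. Markov's inequality for $X$ and Chebyshev's inequality for $Y$ give the second bound. ∎

## 5 Solving the Encoding

### 5.1 Optimizing a Flow by Sampling

We store functions on $\Omega$ as programs. Given a sweep rate $\sigma$ and an accuracy $0<\delta<1$, put $P=nN/(\sigma\delta)$. A function has *level $\ell$* if we have a deterministic program that evaluates it in $P^{O(\ell+1)}$ steps. Making $P^{O(1)}$ calls to such programs raises the level by one.

Suppose $h(x)$ is the expected output of a randomized procedure that makes $P^{O(1)}$ such calls and has output bounded by $P^{O(1)}$. Fix $P^{O(1)}$ independent random seeds and average the outputs. By Hoeffding's inequality and a union bound over at most $N^n$ inputs, the resulting program is within $\zeta=P^{-b}$ of $h$ *at every input*, except with probability $\zeta$.

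We call this program a *sampled version* of $h$. The constant $b$ can be as large as we wish. We use only $P^{O(1)}$ sampled versions and sampled estimates, so we assume from now on that all of them are accurate.

**Lemma 5.1.** *Let $S=T_\sigma\operatorname{div}$. For each $x$, let $h_x:\mathbb R\to\mathbb R$ be convex, 2-Lipschitz and piecewise linear, with $O(1)$ pieces computable at level $\ell$. Let $c$ be a nonnegative multiple of the cost, and put*
$$\Phi(v)=c(v)+\mathbb E\,h_x(Sv(x)).$$
*We can construct a flow $\bar v$ of level $\ell+O(1/(\delta\sqrt\sigma))$, bounded by $P^{O(1)}$, such that $\Phi(\bar v)\le\Phi(v)+\delta$ for every flow $v$ of energy at most 2.*

*Proof.* The convex conjugate $h_x^*$ is finite only within $[-2,2]$. We have $\Phi(v)=\max_rL(v,r)$, where
$$L(v,r)=c(v)+\langle r,Sv\rangle-\mathbb Eh_x^*(r(x)).$$
For $z=(v,r)$, put
$$\Psi(z)=c(v)+\mathbb Eh_x^*(r(x)),\qquad Mz=(S^*r,-Sv).$$
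Since $S^*r=(D_iT_\sigma r)_i$, Lemma 4.4 gives $\|M\|\le\Lambda$ for some $\Lambda=\Theta(\sigma^{-1/2})$.

Set $\theta=1/(2\Lambda)$, and let $\operatorname{prox}(z)$ minimize $\theta\Psi+\frac12\|\cdot-z\|^2$. Starting from $z_0=0$, perform $m$ iterations of
$$y_t=\operatorname{prox}(z_t-\theta\tilde Mz_t),\qquad z_{t+1}=\operatorname{prox}(z_t-\theta\tilde My_t).$$
Here $\tilde M$ uses a fresh sampled version for each application of $T_\sigma$.

The proximal map acts pointwise on $r$. On each $i$-line, it applies the function $\psi$ of Theorem 4.3, with a suitable threshold, after a shift that makes the mean zero. This takes $\operatorname{poly}(N)$ steps and does not increase the oscillation on the line. The oscillation of a flow component thus grows by at most $4\theta$ per iteration. All iterates are bounded by $P^{O(1)}$, and each iteration adds $O(1)$ levels.

Whenever $z^+=\operatorname{prox}(z_t-\theta\xi)$, strong convexity gives, for every $z$,
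$$2\theta\big(\langle\xi,z^+-z\rangle+\Psi(z^+)-\Psi(z)\big)\le\|z_t-z\|^2-\|z^+-z\|^2-\|z_t-z^+\|^2.$$
Apply this to $z_{t+1}$ with comparison point $z$, and to $y_t$ with comparison point $z_{t+1}$. Adding and using Young's inequality gives
$$\begin{aligned}2\theta\big(\langle\tilde My_t,y_t-z\rangle+\Psi(y_t)-\Psi(z)\big)\le{}&\|z_t-z\|^2-\|z_{t+1}-z\|^2\\&+\theta^2\|\tilde My_t-\tilde Mz_t\|^2-\|y_t-z_t\|^2.\end{aligned}$$
Because $\theta\Lambda=1/2$, the second line is at most $P^{O(1)}\zeta$.

Write $y_t=(v^t,r^t)$ and $z=(v,r)$, where $\|v\|^2\le2$ and $|r|\le2$. Up to an error $P^{O(1)}\zeta$, the bracket on the left equals $L(v^t,r)-L(v,r^t)$. Sum over $t$, and let $(\bar v,\bar r)$ be the average of the $y_t$. Convexity gives
$$L(\bar v,r)-L(v,\bar r)\le6\Lambda/m+P^{O(1)}\zeta.$$
Take $m=\lceil12\Lambda/\delta\rceil$, maximize over $r$, and use $L(v,\bar r)\le\Phi(v)$. ∎

### 5.2 Finding Some Realistic Pairs

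Until Section 5.4, let $\varepsilon$ be sufficiently small in terms of $\Delta$, with $1/\varepsilon$ an integer. Let
$$\rho\le\varepsilon^2,\qquad \sigma=\rho\varepsilon^8,\qquad \delta=\varepsilon^6,\qquad k'=(1+\varepsilon)k.$$

A cheap flow controls only the average length of its paths. At first, we therefore recover only a small part of the optimal mass.

**Lemma 5.2.** *Let $A',B'$ be disjoint sets whose indicators have level $\ell$. We can construct a $k'$-plan $\gamma'$ from $A'$ to $B'$ with the following property. For every measure $\gamma$ on pairs at distance at most $k$, with marginal densities $p,q\le1$,*
$$|\gamma'|\ge\frac\varepsilon4|\gamma|-3\operatorname{leak}(\gamma)-2\delta,$$
*where*
$$\operatorname{leak}(\gamma)=\langle T_\sigma p,1-1_{A'}\rangle+\langle T_\sigma q,1-1_{B'}\rangle.$$
*Using functions of level $\ell+O(1/(\delta\sqrt\sigma))$, we can sample $\gamma'$ as a subprobability measure. We can also produce $[0,1]$-valued unbiased estimates of either marginal density at any point.*

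*Proof.* Apply Lemma 5.1 with $c(v)=(1+\varepsilon/2)\operatorname{cost}(v)/k'$ and
$$h_x(t)=(t-1_{A'}(x))_++(-t-1_{B'}(x))_+-t\,1_{A'}(x).$$

By Lemma 4.1 and Theorem 4.3, some flow $v$ has divergence $p-q$, cost at most $k|\gamma|$ and energy at most 2. The function $Sv$ is within $L_1$ distance $\operatorname{leak}(\gamma)$ of
$$u^\circ=1_{A'}T_\sigma p-1_{B'}T_\sigma q.$$
Moreover, $\mathbb Eh_x(u^\circ(x))\le-|\gamma|+\operatorname{leak}(\gamma)$. Since $h_x$ is 2-Lipschitz,
$$\Phi(v)\le\Big(\frac{1+\varepsilon/2}{1+\varepsilon}-1\Big)|\gamma|+3\operatorname{leak}(\gamma)\le-\frac\varepsilon4|\gamma|+3\operatorname{leak}(\gamma).$$

Apply Lemma 4.4(3), at rate $\sigma$, to the computed flow $\bar v$. Take sampled versions of the components, and apply $D_i$ to the $i$th component to obtain an exact flow $J$. With $u=\operatorname{div}J$, we have
$$\operatorname{cost}(J)/k'+\mathbb Eh_x(u(x))\le\Phi(\bar v)+\delta\le\Phi(v)+2\delta.\tag{2}$$

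Run the walk of $J$, and discard it if it takes more than $k'$ steps. Keep a remaining walk from $x$ to $y$ with probability
$$\min\{1,1_{A'}(x)/u_+(x)\}\cdot\min\{1,1_{B'}(y)/u_-(y)\}.$$
The endpoints form a $k'$-plan $\gamma'$. By Lemma 4.1 and Markov's inequality,
$$|\gamma'|\ge\mathbb Eu_+-\mathbb E(u_+-1_{A'})_+-\mathbb E(u_--1_{B'})_+-\operatorname{cost}(J)/k'.$$
Since $u_+\ge u1_{A'}$, inequality (2) gives the claimed mass.

To sample $\gamma'$, draw $x\sim\mu$, keep it with probability $\min\{u_+(x),1_{A'}(x)\}$, run the walk, and apply the tests on its length and endpoint. For a fixed $x$, the probability of success is the first marginal density. The reversed walk gives the second. ∎

### 5.3 Finding Almost All the Mass

We call Lemma 5.2 repeatedly, and use prices to discourage the reuse of inputs.

**Theorem 5.3.** *Let $\mu$ be $\Delta$-weakly dependent, and let $\varepsilon,\rho$ be as in Section 5.2. Let $A,B$ be any disjoint sets with $\operatorname{NS}_s(A),\operatorname{NS}_s(B)\le\varepsilon^6$ for all $s\le\rho$. In*
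$$\big(nN/(\rho\varepsilon)\big)^{O(\varepsilon^{-22}\rho^{-1/2})}$$
*steps, with probability at least $0.99$, we can construct a $(1+2\varepsilon)k$-plan of mass at least $\tau_k-O(\varepsilon)$ and estimate its mass within $\varepsilon$. The plan, scaled by $\varepsilon^5/100$, can be sampled as a subprobability measure within the same time bound.*

*Proof.* If $\tau_k<\varepsilon$, the empty plan suffices. Otherwise, let $\alpha\ge\varepsilon$ be the largest multiple of $\varepsilon$ not exceeding $\tau_k$. The algorithm tries every multiple, abandons any run that cannot complete a round, and keeps the plan of largest estimated mass.

Fix a $k$-plan $\gamma^*$ of mass $\alpha$. Write $T=T_\rho$ and $W=100/\varepsilon^5$.

**Claim.** *Given prices $a,b:\Omega\to[0,1]$, we can find a measure on pairs at distance at most $k'$, of mass $\alpha\pm O(\varepsilon)$, whose marginal densities $p,q\le W$ satisfy*
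$$\langle a,Tp-1_A\rangle+\langle b,Tq-1_B\rangle\le O(\varepsilon).\tag{3}$$

Let $\tilde a,\tilde b$ be sampled versions of $Ta,Tb$. For all $s,s'\in\{0,\varepsilon,\dots,1\}$, apply Lemma 5.2 to
$$A'=A\cap\{\tilde a\le s+\varepsilon\},\qquad B'=B\cap\{\tilde b\le s'+\varepsilon\}.$$
Among the plans with estimated mass at least $1/W$, choose one that minimizes $s+s'$. Scale it by $\alpha$ divided by its estimated mass.

Let $m\le2$ be the mean of $\tilde a(x)+\tilde b(y)$ under $\gamma^*/\alpha$. By Markov's inequality, this sum is at most $m+\varepsilon$ with probability at least $\varepsilon/3$. Round both summands up to the grid. There are at most $4/\varepsilon^2$ grid pairs. Hence, for some pair with $s+s'\le m+3\varepsilon$, the restriction $\gamma$ of $\gamma^*$ to $\{\tilde a\le s\}\times\{\tilde b\le s'\}$ has mass at least $\varepsilon^4/12$.

An endpoint of $\gamma$ leaks only if the $\sigma$-sweep takes it out of $A$ or $B$, or changes $\tilde a$ or $\tilde b$ by more than $\varepsilon$. Lemma 4.4(2) therefore gives
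$$\operatorname{leak}(\gamma)\le2\varepsilon^6+O\big(\sigma/(\rho\varepsilon^2)\big)=O(\varepsilon^6).$$
For this grid pair, Lemma 5.2 returns mass at least $\varepsilon^5/48-O(\varepsilon^6)\ge2/W$.

The selected plan thus has $\tilde a(x)+\tilde b(y)\le m+5\varepsilon$ throughout its support. It follows that
$$\langle Ta,p\rangle+\langle Tb,q\rangle\le\alpha m+O(\varepsilon)\le\langle Ta,1_A\rangle+\langle Tb,1_B\rangle+O(\varepsilon).$$
Self-adjointness of $T$ and the bounds on $\operatorname{NS}_\rho$ give (3). This proves the claim.

Now start with $a_1=b_1=0$. Run $R=W^2/\varepsilon^2$ rounds with step size $\theta=\varepsilon/W^2$. In round $t$, obtain marginals $p_t,q_t$ from the claim and set
$$a_{t+1}=\operatorname{clip}_{[0,1]}\big(a_t+\theta(Tp_t-1_A)\big),$$
using a sampled version of $Tp_t$. Update $b_t$ in the same way.

For any $a:\Omega\to[0,1]$, expanding $\|a_{t+1}-a\|^2$ and summing gives
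$$\frac1R\sum_t\langle a-a_t,Tp_t-1_A\rangle\le\frac1{2\theta R}+\frac{\theta W^2}2+\zeta=O(\varepsilon).$$
Let $\bar\gamma$ be the average of the $R$ measures, with marginals $\bar p,\bar q$. Take $a$ to be the indicator of $\{T\bar p>1_A\}$, argue likewise for $b$, and add (3). We obtain
$$\mathbb E(T\bar p-1_A)_++\mathbb E(T\bar q-1_B)_+=O(\varepsilon).\tag{4}$$

Apply the coupled $\rho$-sweep to $\bar\gamma$. Its marginals become $T\bar p,T\bar q$. Discard the pairs at distance more than $(1+2\varepsilon)k$. By Lemma 4.5, they have mass $O(\rho/\varepsilon)=O(\varepsilon)$.

Let $\hat p,\hat q$ be sampled versions of $T\bar p,T\bar q$, each increased by $\zeta$. Keep a remaining pair $(x,y)$ with probability
$$\frac{1_A(x)}{\max\{1,\hat p(x)\}}\cdot\frac{1_B(y)}{\max\{1,\hat q(y)\}}.$$
The result is a plan, whichever $\alpha$ was tried. For the correct $\alpha$, inequality (4) shows that this step loses mass $O(\varepsilon)$.

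Every scaling factor was at most $W$. We can therefore sample the plan divided by $W$, and estimate its mass. The total level is $O(R/(\delta\sqrt\sigma))=O(\varepsilon^{-22}\rho^{-1/2})$. ∎

### 5.4 Application to Tree Ensembles

We use the following theorem of Harsha, Klivans and Meka (2014). If each bit of a uniform Boolean input is flipped independently with probability $\rho$, then the sign of a degree-$d$ polynomial changes with probability at most $2^{O(d)}\rho^{1/(4d+6)}$.

**Lemma 5.4.** *Let $\mu$ be $\Delta$-weakly dependent. If $A$ is defined by thresholding a sum of trees of depth at most $d$, then $\operatorname{NS}_\rho(A)\le2^{O(d)}\rho^{1/(4d+6)}$.*

*Proof.* By a union bound, it suffices to consider one visit of the sweep. Condition on the features outside the visited class, so that the remaining features are independent.

Draw two independent values for each remaining feature, and let a uniform bit choose between them. Flipping the bits with probability $\rho$ reproduces the visit. Once the two values are fixed, every guard is an affine function of at most one bit. The score is then a polynomial of degree at most $d$ in the bits, and the cited bound applies. ∎

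*Proof of Theorem 3.2.* It remains to remove the slack in $k$. Apply a coupled $\rho_1$-sweep to an optimal $k$-plan. Its marginal densities stay at most 1. Keep the pairs in $A\times B$ at distance at most $(1-\rho_1)k$. Lemma 4.5 gives
$$\tau_{(1-\rho_1)k}\ge\tau_k-\operatorname{NS}_{\rho_1}(A)-\operatorname{NS}_{\rho_1}(B)-O\Big(\rho_1+\frac1{\rho_1k}\Big).$$
Using Lemma 5.4, choose $\rho_1$ and then $\eta\le\rho_1$ sufficiently small in terms of $d,\Delta,\varepsilon$, with $1/\eta$ an integer. Then
$$\tau_{k/(1+\eta)}\ge\tau_k-\varepsilon/2\qquad\text{for all }k\ge1/\eta.$$

We apply Theorem 5.3 with accuracy $\eta/2$. By Lemma 5.4, its hypothesis holds for some $\rho$ depending only on $d,\Delta,\varepsilon$. The running time is therefore polynomial.

If $k\ge1/\eta$, use distance $k/(1+\eta)$. If $k<1/\eta$, use distance $k$, and note that $(1+\eta)k<k+1$. In both cases we obtain a $k$-plan of mass at least $\tau_k-\varepsilon/2-O(\eta)$. Output its estimated mass. When $\tau_k>2\varepsilon$, rejection sampling from this plan gives the required sampler. ∎

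If slack in $k$ is allowed, the exponent can be made linear in the depth. OpenAI (2026) bounds the average sensitivity of a degree-$d$ polynomial threshold function by $8d\sqrt n$, which implies noise sensitivity $O(d\sqrt\rho)$ (see Chang et al., 2026). With this bound, Theorem 5.3 takes $(nNd/\varepsilon)^{d\cdot\operatorname{poly}(1/\varepsilon)}$ steps. None of our theorems depends on that preprint.

## 6 Extensions

### 6.1 Multi-class Ensembles and Cavities

In the multi-class definition of Varshney et al., $A$ consists of the inputs on which a specified class is at least $g$ times as probable as every other class. The set $B$ is defined in the same way for a second class. We take $g>1$, so that the sets are disjoint. A cavity of *width* $w$ is a box that constrains at most $w$ features.

**Corollary 6.1.** *Theorem 3.2 holds for any fixed number of classes. It also holds with $A,B$ replaced by $A\cap H,B\cap H$, where $H$ is the complement of a given list of cavities of fixed width.*

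*Proof.* We used the ensemble only through the fact that $\operatorname{NS}_\rho$ tends to zero with $\rho$, uniformly over instances. This quantity is subadditive under intersection. With $C$ classes, each of $A,B$ is an intersection of $C-1$ sets covered by Lemma 5.4.

A point in a cavity can leave it only if one of its $w$ features is resampled. Hence $\Pr[x\notin H,\ x'\in H]\le2w\rho$. By stationarity, $\operatorname{NS}_\rho(H)\le4w\rho$, however many cavities there are. ∎

The corollary covers the combination of marginals and cavities used by Varshney et al. If $\mu$ is renormalized to $H$, the error becomes $\varepsilon/\mu(H)$.

### 6.2 Arbitrary Classifiers

**Theorem 6.2.** *Fix $\varepsilon>0$. Let $\mu$ be the product of marginals of a dataset $\mathcal D$, and let $A,B$ be arbitrary disjoint sets. Using*
$$(n|\mathcal D|)^{O_\varepsilon(\min\{k,\,1+\sqrt n/k\})}\le(n|\mathcal D|)^{O_\varepsilon(n^{1/4})}$$
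*membership queries, we can compute, with probability at least $0.9$, a number between $\tau_k-\varepsilon$ and $\tau_{(1+\varepsilon)k}+\varepsilon$.*

*Proof.* For the exponent $O_\varepsilon(k)$, generate an input by choosing an independent uniform row of $\mathcal D$ for each feature. Plans on row indices project to plans on $\Omega$. Conversely, a plan on $\Omega$ lifts by choosing the same row wherever the two inputs agree.

Thus $\tau_k$ is the maximum matching size, divided by the number of vertices, of a bipartite graph of degree at most $D=(n|\mathcal D|)^k$. Yoshida et al. (2009) estimate this ratio within $\varepsilon$ using $D^{O(1/\varepsilon^2)}(1/\varepsilon)^{O(1/\varepsilon)}$ graph queries. Each graph query takes $O(D)$ membership queries.

For the other exponent, we may assume that $\varepsilon$ is small and $k\ge1/\varepsilon$. It suffices to obtain errors $O(\varepsilon)$. Put $\rho_0=\min\{1/2,\varepsilon^4k^2/n\}$ and $T=T_{\rho_0}$.

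Let $\mathcal L=\sum_iD_i$. On its eigenspace with eigenvalue $m$, the operator $T$ is multiplication by $(1-\rho_0)^{2m}$. The flow
$$v_i=D_i\mathcal L^{-1}(1_A-T1_A)$$
has divergence $1_A-T1_A$ and energy at most
$$\max_{m\ge1}\frac{(1-(1-\rho_0)^{2m})^2}{m}\le2\rho_0.$$
Its cost is at most $\sqrt{\rho_0n}\le\varepsilon^2k$. By Lemma 4.1, the densities $1_A$ and $T1_A$ have a coupling of total distance at most $\varepsilon^2k$. The same holds for $B$.

Let $p,q$ be sampled versions of $T1_A,T1_B$. Add an independent feature $z$, uniform on $\{1,\dots,2M\}$ with $M=\lceil\varepsilon^{-7}\rceil$. Define
$$\hat A=\{(x,z):z\le Mp(x)\},\qquad \hat B=\{(x,z):M<z\le M+Mq(x)\},$$
and write $\hat\tau$ for their data-aware sensitivity.

By Lemma 4.4(2), both sets have $\operatorname{NS}_s=O(\sqrt{s/\rho_0}+\varepsilon^7)$. Theorem 5.3 therefore applies with $\rho=\varepsilon^{14}\rho_0$ and distance $k+1$, within the stated number of queries. We output twice its estimate. Two comparisons show that this is correct.

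First, apply the coupled sweep to an optimal $k$-plan. Distances do not increase, and the marginals are at most $T1_A,T1_B$. Discard mass $O(\varepsilon)$ to allow for sampling and rounding, halve the measure, and attach uniform admissible values of $z$. This shows that $2\hat\tau_{k+1}\ge\tau_k-O(\varepsilon)$.

Second, take an $r$-plan for $\hat A,\hat B$. Forget $z$, double the measure, and trim its marginals to at most $T1_A,T1_B$. Compose it with the two couplings above. Discard the pairs in which either endpoint moves by more than $\varepsilon k$; their mass is at most $2\varepsilon$. This shows that $2\hat\tau_r\le\tau_{r+2\varepsilon k}+O(\varepsilon)$. Take $r=(1+2\varepsilon)(k+1)$. ∎

### 6.3 Monotonicity

A model may be required never to lower its prediction when features increase. A violation is then a directed counterexample pair: $x\le y$ with $f(x)=1$ and $f(y)=0$. On the uniform hypercube, the analogue of $\tau_k$ is the distance $\tau$ from $f$ to the nearest monotone function. It equals $2^{-n}$ times the size of a maximum matching of violations (Fischer et al., 2002).

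To our knowledge, the best previous bound for estimating $\tau$ to an arbitrary constant additive error is $2^{\tilde O(\sqrt n)}$ queries (see Lange and Vasilyan, 2023). For a sufficiently small constant error, nonadaptive algorithms need $2^{\Omega(n^{1/4})}$ queries (Chen et al., 2024).

**Theorem 6.3.** *Let $0<\varepsilon\le1/2$. Under the uniform distribution, the distance of $f:\{0,1\}^n\to\{0,1\}$ from monotonicity can be estimated within $\varepsilon$, with probability at least $0.9$, using $(n/\varepsilon)^{O(n^{1/4}\varepsilon^{-3/2})}$ nonadaptive queries.*

*Proof.* Call a flow *upward* if $v_i(x)\ge0$ whenever $x_i=0$. Put $u=2f-1$, $\sigma=\varepsilon/\sqrt n$ and $T=T_\sigma$. On upward flows, define
$$\Phi(v)=\mathbb E(Tu-T\operatorname{div}v)_+.$$

Let $f^*$ be a nearest monotone Boolean function. Its total influence is at most $\sqrt n$, so $\|Tf^*-f^*\|_1\le\varepsilon$. Since $Tf^*$ is monotone, $\langle Tf^*,\operatorname{div}v\rangle\le0$ for every upward flow. Hence
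$$\Phi(v)\ge\langle Tf^*,u\rangle\ge\langle f^*,u\rangle-\varepsilon=\mathbb Ef-\tau-\varepsilon.$$

Route a maximum matching of violations along increasing paths. This gives an upward flow whose divergence $u'$ satisfies $|u'|\le1$ and $\mathbb E(u-u')_+=\mathbb Ef-\tau$. Let $v^*$ have minimum energy among upward flows with this divergence. Jensen's inequality gives $\Phi(v^*)\le\mathbb Ef-\tau$.

Lagrange multipliers give a function $\phi$ with
$$v_i^*=\psi_{x_i}(\phi-E_i\phi),\qquad \psi_0(t)=\max\{t,0\},\quad\psi_1(t)=\min\{t,0\}.$$
Lemma 4.2 therefore yields $\|v^*\|^2\le\|u'\|^2\le1$. This is the dual form of the directed Poincaré inequality of Fei and Ferreira Pinto (2025).

Lemma 5.1 remains valid when $c$ is zero on upward flows and infinite elsewhere. The proximal map then either keeps or zeroes the flow on each edge, so it is local and does not increase oscillation. Apply the lemma with $\delta=\varepsilon$ and $h_x(t)=(Tu(x)-t)_+$, using a sampled version of $Tu$. The resulting flow satisfies $\Phi(\bar v)=\mathbb Ef-\tau\pm O(\varepsilon)$.

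Estimate $\Phi(\bar v)$ and $\mathbb Ef$ by sampling, and rescale $\varepsilon$. The level is $O(n^{1/4}\varepsilon^{-3/2})$. Every query location depends only on the random seeds, so the algorithm is nonadaptive. ∎

## 7 Conclusion

For ensembles of fixed depth on weakly dependent features, the mass of realistic counterexample pairs can be approximated additively in polynomial time, however many features may change. Requiring both members of a pair to be realistic is essential to this result.

The exponents are large, and we have not implemented the algorithm. An additive guarantee also cannot distinguish $\tau_k=0$ from very rare sensitivity, so exact solvers remain necessary for that task. Natural next questions are whether the exponent can be made independent of $\varepsilon$, and whether a nearly optimal set $U$ in Definition 3.1 can be given an efficient membership test.

## References

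- Ahmad, Tayal, Gupta and Akshay (2025). Sensitivity verification for additive decision tree ensembles. *ICLR*.
- Beigi, Etesami, Mahmoody and Najafi (2025). New algorithmic directions in optimal transport and applications for product spaces. arXiv:2509.21502.
- Bhagoji, Cullina and Mittal (2019). Lower bounds on adversarial robustness from optimal transport. *NeurIPS*.
- Chang, Slote, Tseng, Volberg and Zhang (2026). The estimates for Boolean surface area of polynomial threshold functions. arXiv:2604.08095.
- Chen, De, Li, Nadimpalli and Servedio (2024). Mildly exponential lower bounds on tolerant testers for monotonicity, unateness, and juntas. *SODA*.
- Etesami, Mahloujifar and Mahmoody (2020). Computational concentration of measure: optimal bounds, reductions, and more. *SODA*.
- Fei and Ferreira Pinto Jr. (2025). On the spectral expansion of monotone subsets of the hypercube. *RANDOM*.
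- Feige, Mansour and Schapire (2015). Learning and inference in the presence of corrupted inputs. *COLT*.
- Ferreira Pinto Jr. (2024). Directed isoperimetry and monotonicity testing: a dynamical approach. *FOCS*.
- Fischer, Lehman, Newman, Raskhodnikova, Rubinfeld and Samorodnitsky (2002). Monotonicity testing over general poset domains. *STOC*.
- Harsha, Klivans and Meka (2014). Bounding the sensitivity of polynomial threshold functions. *Theory of Computing* 10.
- Kantchelian, Tygar and Joseph (2016). Evasion and hardening of tree ensemble classifiers. *ICML*.
- Lange, Marcussen and Vasilyan (2026). Geometrically constrained learning II: agnostic proper learning of Lipschitz functions. arXiv:2611.27700.
- Lange and Vasilyan (2023). Agnostic proper learning of monotone functions: beyond the black-box correction barrier. *FOCS*.
- Naik, Garg, Akshay, Gupta and Meel (2026). Quantifying sensitivity for tree ensembles: a symbolic and compositional approach. arXiv:2605.13830.
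- Nemirovski (2004). Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization* 15.
- OpenAI (2026). Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math.
- Sherman (2017). Generalized preconditioning and undirected minimum-cost flow. *SODA*.
- Varshney, Gupta, Ahmad, Tayal and Akshay (2026). Data-aware and scalable sensitivity analysis for decision tree ensembles. *ICLR*; arXiv:2602.07453.
- Yoshida, Yamamoto and Ito (2009). An improved constant-time approximation algorithm for maximum matchings. *STOC*.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
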